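\documentclass[journal,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Learning Near-Optimal Anonymous Strategyproof Deployment of an Adjustable-Height Base Station under Smooth Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mobile base station (BS) that charges workers and collects their data is placed according to the locations that they report. Existing strategyproof designs that use historical data fit a chosen family of median rules. In this paper, we show that one can efficiently compete with \emph{all} anonymous strategyproof mechanisms. We consider $N$ workers in a square, a fixed path-loss exponent $\alpha\ge2$, and a BS that may rise above its minimum height. The locations may be arbitrarily correlated, provided that their distribution is $\sigma$-smooth, i.e., a common shift $u$ of all workers changes it by at most $|u|/\sigma$ in total variation. We give a polynomial-time algorithm that outputs an exactly strategyproof mechanism whose expected power cost is, with high probability, within an additive $\varepsilon$ of the anonymous optimum. The number of records is polynomial in $1/\varepsilon$ and $1/\sigma$ and does not depend on $N$. The proof approximates competing mechanisms by shallow networks on sorted projections of the reports, whose incentive constraints can be checked by dynamic programming. For a BS of fixed height, we obtain a sample bound of the same kind, without a running-time guarantee. Finally, we show that competing with non-anonymous mechanisms requires exponentially many records, and that no finite number suffices without smoothness.
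\end{abstract}

\section{Introduction}

In wireless powered spatial crowdsourcing, a platform sends a mobile base station (BS), e.g., a drone, to charge workers and to receive their data. Both operations consume power in proportion to a power $\alpha\ge2$ of the distance. Each worker therefore wants the BS nearby and may lie about its location. The platform needs a \emph{strategyproof} deployment mechanism, under which lying never helps, and it wants the one with the lowest expected cost.

Jiao, Wang, Niyato, Lin and Kim~\cite{Jiao} formulated this problem. They improved the median mechanism analytically for three independent uniform workers and $\alpha=2$. They observed that this analysis becomes intractable for many workers, other exponents, and correlated locations known only through historical records. For that case they trained a neural network that represents coordinate-wise generalized median rules, and evaluated it experimentally.

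Three questions remain. First, which mechanisms should be searched? Medians do not exhaust the strategyproof mechanisms, especially when the BS can randomize or change its height. Second, how many records are needed? A mechanism is a possibly discontinuous function of $2N$ real variables, and the distribution has the same dimension. Third, can the search be efficient? Discretizing the locations produces exponentially many profiles, and rounding the reports generally destroys exact strategyproofness.

In this paper, we answer these questions for anonymous mechanisms on a square task area. The only distributional assumption is smoothness under a common shift of all workers. Our contributions are the following.
\begin{itemize}
\item For a BS of adjustable height and any fixed $\alpha\ge2$, we learn an exactly strategyproof mechanism within an additive $\varepsilon$ of the best anonymous one (Theorem~\ref{thm:main}). For a $\sigma$-smooth distribution, the time is polynomial in $N$, $1/\varepsilon$ and $1/\sigma$, and the number of records is independent of $N$. Competitors need not be continuous, unanimous or invariant under any motion.
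\item We construct a polytope of shallow networks, with a polynomial-time separation oracle, all of whose members are strategyproof. Under smooth distributions it approximates every anonymous strategyproof mechanism that could be optimal (Theorem~\ref{thm:approx}). The key estimate is that incentive constraints bound the norm of the network independently of $N$.
\item For exchangeable workers of equal weight, the guarantee also holds against non-anonymous mechanisms. For $\alpha=2$, it holds against anonymous lotteries that are truthful in expectation. For the fixed-height model of~\cite{Jiao}, a number of records independent of $N$ suffices to estimate the costs of all anonymous strategyproof mechanisms at once (Theorem~\ref{thm:fixed}).
\item We prove that neither anonymity of the benchmark nor smoothness can simply be dropped (Proposition~\ref{prop:lower}).
\end{itemize}

To our knowledge, this is the first polynomial-time learning guarantee for planar facility location against all anonymous strategyproof mechanisms. The polynomials have large degree, and we make no claim of practical speed.

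Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} gives the model and the main theorem. Section~\ref{sec:structure} derives the structure of strategyproof mechanisms. Section~\ref{sec:learning} presents and analyzes the algorithm. Section~\ref{sec:further} contains extensions and lower bounds, and Section~\ref{sec:conclusion} concludes.

\section{Related Work and Motivations}\label{sec:related}

Moulin~\cite{Moulin} characterized strategyproof rules on a line. Kim and Roush~\cite{KimRoush} showed that continuous anonymous strategyproof rules from the whole plane to itself are coordinate-wise generalized medians; see~\cite{Jia} for higher dimensions. Following~\cite{PT}, the worst-case ratio of the median for power costs was studied in~\cite{Xu,Goel,Chan,Hastings}, and random rotations of its axes in~\cite{Barak}. The authors in~\cite{Gomes,Nguyen} showed that an additional output dimension improves worst-case ratios for the maximum distance. In particular, hovering above the centroid at a height equal to the standard deviation of the reports is strategyproof~\cite{Nguyen}. We use a variant of this rule to create slack in our constraints.

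On the Bayesian side, the authors in~\cite{GMS} derived optimal voting rules for one-dimensional single-crossing preferences. With quadratic losses, variance acts as burnt money in single-agent delegation~\cite{KM,Kleiner}. The squared height plays this role here, and we use the standard convexity description of incentives~\cite{Rochet}. Our decomposition into single-worker terms and binary votes is in the spirit of Gibbard's theorem on ordinal lotteries~\cite{Gibbard}, although our votes carry signed weights.

Automated mechanism design~\cite{CS} uses programs with variables for every type profile. Sample-based methods instead optimize percentile rules~\cite{Sui}, weighted generalized medians~\cite{NAP}, or neural networks~\cite{Golowich,Jiao}. The closest theoretical result is in~\cite{Golowich}, which proves learnability of generalized median rules on a line. Outside that family, it obtains approximately strategyproof mechanisms without an optimality guarantee. This motivates asking for exact strategyproofness, efficient training and near-optimality together.

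\section{System Model: Mobile BS Deployment from Historical Data}\label{sec:model}

\subsection{Power cost model}

The task area is $\A=[-1,1]^2$. There are $N\ge2$ workers, with location profile $x=(x_1,\dots,x_N)\in\A^N$. The BS is placed above a point $y\in\A$ at a height $\eta\ge h$, where $h\in[0,1]$ is given. Its distance from worker $i$ is $d_i=(|x_i-y|^2+\eta^2)^{1/2}$.

As in~\cite{Jiao}, the power cost of worker $i$ is a positive multiple of $d_i^\alpha$. The platform's cost is proportional to $\sum_iw_id_i^\alpha$, where the known weights $w_i\ge0$ sum to one and are the workers' shares of the total transmission rate. The model of~\cite{Jiao} is the case $\eta\equiv h$. We fix a rational $\alpha\ge2$. The letter $C$ denotes constants that depend only on $\alpha$ and may change from line to line.

\subsection{Deployment mechanisms}

Put $q=|y|^2+\eta^2$. A \emph{mechanism} $\M$ is a Borel map $Z=(y,q):\A^N\to\R^3$ that is \emph{feasible}, i.e., $y(x)\in\A$ and $q(x)\ge|y(x)|^2+h^2$. The squared distance from a ground point $z$ to the BS is
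\begin{equation}
D(x;z)=|z|^2-2y(x)\cdot z+q(x),
\end{equation}
and the platform's cost is $l(\M,x)=\sum_iw_iD(x;x_i)^{\alpha/2}$.

\begin{defn}
(Strategyproofness and anonymity) A mechanism is strategyproof if
\begin{equation}\label{eq:sp}
D(x;x_i)\le D((x_i',x_{-i});x_i)\quad\text{for all }x,\ i,\ x_i'.
\end{equation}
It is anonymous if permuting the reports does not change $Z$. The set of mechanisms with both properties is $\mathcal M$.
\end{defn}

Since $D$ is affine in $Z$, the set $\mathcal M$ is convex and the cost is convex on it. We write $[z]$ for the profile $(z,\dots,z)$. Maps of the plane act on a profile by acting on each report.

\subsection{Historical data}

The platform has $m$ records $x^1,\dots,x^m$ of true profiles, drawn independently from an unknown distribution $P$ on $\A^N$. Let
\[
L_P(\M)=\E_{x\sim P}\,l(\M,x),\qquad \OPT(P)=\inf_{\M\in\mathcal M}L_P(\M).
\]

\begin{defn}
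(Smoothness) For $\sigma\in(0,1]$, the distribution $P$ is $\sigma$-smooth if, for every $u\in\R^2$, the laws of $x\sim P$ and $x+u$ have total variation distance at most $|u|/\sigma$.
\end{defn}

This condition concerns only two of the $2N$ directions. It holds if $x$ is an \emph{arbitrary} random profile in $((1-\sigma)\A)^N$ plus one common independent offset uniform on $\sigma\A$. If instead each worker has its own independent offset uniform on $s\A$, it holds with $\sigma=s/N$. Shifting across each side of $\A$ shows that every $\sigma$-smooth $P$ satisfies
\begin{equation}\label{eq:boundary}
P\big(x\notin((1-\kappa)\A)^N\big)\le4\kappa/\sigma .
\end{equation}

\begin{thm}\label{thm:main}
Let $\varepsilon,\beta,\sigma\in(0,1]$, and let $P$ be $\sigma$-smooth. Given
\[
m=\big\lceil C(\varepsilon\sigma)^{-21\alpha}\varepsilon^{-2}\log(2/\beta)\big\rceil
\]
records, Algorithm~\ref{alg:learn} always outputs a mechanism $\M^\star\in\mathcal M$, and
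\[
L_P(\M^\star)\le\OPT(P)+\varepsilon
\]
with probability at least $1-\beta$. Training and evaluating $\M^\star$ take time polynomial in $N$, $1/\varepsilon$, $1/\sigma$, $\log(2/\beta)$ and the bit length of the input.
\end{thm}

Every cost is at least $h^\alpha$. For $h>0$, accuracy $\varepsilon h^\alpha$ therefore gives a multiplicative $(1+\varepsilon)$-approximation.

\section{Structure of Strategyproof Deployment Mechanisms}\label{sec:structure}

We temporarily drop feasibility. A \emph{strategyproof map} on a convex set $\Omega\subseteq2\A$ is a Borel map $Z=(y,q):\Omega^N\to\R^3$ with $|y|\le C$ that satisfies~\eqref{eq:sp}. For a similarity $gz=\lambda Rz+u$, where $R$ is a rotation and $\lambda>0$, define $Z^g$ by
\begin{equation}\label{eq:conj}
D^g(x;z)=\lambda^{-2}D(gx;gz).
\end{equation}
Thus $y^g(x)=g^{-1}(y(gx))$ and $q^g(x)=\lambda^{-2}D(gx;u)$. This operation preserves~\eqref{eq:sp} and anonymity, and so does averaging.

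\subsection{Stability of the outcome}

\begin{prop}\label{prop:basic}
A strategyproof map has the following properties.
\begin{enumerate}
\item[(a)] Moving one report straight toward $z\in\Omega$ does not increase $D(\cdot\,;z)$. In particular, $D(x;z)\ge D([z];z)$.
\item[(b)] Moving one report in direction $u$ does not decrease $u\cdot y$.
\item[(c)] In the interior of $\Omega^N$, the distributional derivative $H_i=\partial_iy$ with respect to $x_i$ is a symmetric positive semidefinite matrix measure, and
\begin{equation}\label{eq:envelope}
\partial_iq=2H_ix_i.
\end{equation}
\end{enumerate}
\end{prop}
\begin{IEEEproof}
Let $x,x'$ differ only in report $i$. The function $\Delta(z)=D(x;z)-D(x';z)$ is affine, and $\Delta(x_i)\le0\le\Delta(x_i')$. If $x_i$ lies between $x_i'$ and $z$, then $\Delta(z)\le0$, which is (a). Subtracting the two inequalities gives (b). They also give $|q(x)-q(x')|\le C$, so $q$ is bounded. By~\eqref{eq:sp}, $2x_i\cdot y-q$ is a maximum of affine functions of $x_i$, with subgradient $2y$. Differentiating it once gives~\eqref{eq:envelope}, and its Hessian is $2H_i$.
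\end{IEEEproof}

The sum $\sum_iH_i$ is the derivative of $y$ under a common shift. Its terms are positive semidefinite, so it controls arbitrary movements of the individual workers.

\begin{prop}\label{prop:shift}
Let $Z$ be a strategyproof map on $\Omega$.
\begin{enumerate}
\item[(a)] An average $\bar Z$ of the maps $Z^g$ over translations, with a smooth compactly supported density, is locally Lipschitz in the interior of its domain.
\item[(b)] Let $v$ be uniform on $\tau\A$, and let $F$ be a scaled rotation with $\|F-I\|\le1/2$. Suppose that, for all $v\in\tau\A$, the profiles $x+v$ and $x'+Fv$ are interior and differ by at most $\delta$ in each report. Then
\[
\E_v|Z(x'+Fv)-Z(x+v)|\le C\delta/\tau .
\]
\end{enumerate}
\end{prop}
\begin{IEEEproof}
(a) The common-shift derivative falls on the density, so $\sum_i\partial_i\bar y$ is bounded. By Proposition~\ref{prop:basic}(c), every $\partial_i\bar Z$ is bounded. Hence $\bar Z$ equals a locally Lipschitz map almost everywhere. A convex function whose gradient agrees almost everywhere with a continuous map is continuously differentiable. Applied to $2x_1\cdot\bar y-\bar q$, this extends the equality to every $x_1$, for almost every $x_{-1}$. Now fix $x_1$ and repeat with $x_2$, and so on. The equality holds everywhere.

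(b) Suppose first that $Z$ is smooth. We use only $H_i\succeq0$, $|\partial_iq|\le C\tr H_i$ and $|y|\le C$. Let $x(s)=(1-s)x+sx'$ and $F_s=(1-s)I+sF$. Then
\[
\Big|\frac{d}{ds}Z(x(s)+F_sv)\Big|\le C\delta\sum_i\tr H_i(x(s)+F_sv).
\]
The sum is the divergence of $u\mapsto y(x(s)+u)$ at $u=F_sv$. By the divergence theorem, its average over the square $F_s(\tau\A)$ is at most $C/\tau$. Integration over $s\in[0,1]$ gives the claim.

The three properties survive convolution in $\R^{2N}$, so the bound holds for the continuous maps in (a). As their density concentrates at the origin, $\bar Z(x+v)\to Z(x+v)$ in $L^1(dv)$ for each fixed $x$, and likewise for $x'+Fv$. This proves the general case.
\end{IEEEproof}

Call $\M\in\mathcal M$ \emph{normalized} if $q([0])\le5$. If $\M$ is not normalized, Proposition~\ref{prop:basic}(a) gives $q(x)\ge q([0])>5$, and hence $D(x;z)>3$ everywhere. Hovering at height $h$ above the origin is then cheaper. So only normalized mechanisms matter for $\OPT(P)$.

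\begin{prop}\label{prop:stable}
Let $\M\in\mathcal M$ be normalized.
\begin{enumerate}
\item[(a)] If $0<\kappa\le1$ and $x\in((1-\kappa)\A)^N$, then $|Z(x)|\le C\log(2/\kappa)$.
\item[(b)] Let $P$ be $\sigma$-smooth. If a similarity $g$ satisfies $g\A\subseteq\A$ and $|gz-z|\le\delta$ on $\A$, then
\[
\E_P\min\{1,|Z(gx)-Z(x)|\}\le C\sqrt\delta/\sigma .
\]
\end{enumerate}
\end{prop}
\begin{IEEEproof}
(a) Let $Q(\kappa)$ be the supremum of $q$ on $((1-\kappa)\A)^N$. Take $\kappa\le1/4$ and $x$ in this set. For $z$ uniform on $\A$, put $v=-\kappa z/2$ and
\[
X=(1+\kappa/2)x+v,\qquad X'=(1-4\kappa)x+v.
\]
The profile $X$ is interior, and $x_i$ lies between $X_i$ and $z$. Thus $D(x;z)\le D(X;z)$, so $q(x)\le q(X)+8$. Proposition~\ref{prop:shift}(b) gives $\E|q(X)-q(X')|\le C$. Since $X'\in((1-2\kappa)\A)^N$, we obtain $Q(\kappa)\le Q(2\kappa)+C$. For $\kappa=1/4$ we have $X'=[v]$, and $D([v];v)\le D([0];v)$ gives $q(X')\le13$. Hence $Q(1/4)\le C$, and iteration proves (a).

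(b) We may assume that $\tau=\sqrt\delta$ is small. Extend the integrand by zero outside $\A^N$. Replacing $x$ by $x+v$, with $v$ uniform on $\tau\A$, changes its expectation by at most $C\tau/\sigma$. By~\eqref{eq:boundary}, the profiles $x\notin((1-3\tau)\A)^N$ contribute at most $C\tau/\sigma$. For every other $x$, apply Proposition~\ref{prop:shift}(b) with $x'=gx$ and with $F$ the linear part of $g$. The average over $v$ is at most $C\delta/\tau$.
\end{IEEEproof}

\subsection{Representation by votes across lines}

From now on, $\delta>0$ is smaller than a suitable constant, and $\Omega_k$ is the interior of $(1+k\delta)\A$. Let $K(u,\phi)$ be a product of smooth densities supported on $|u|\le\delta$ and $|\phi|\le\delta$, obtained by rescaling fixed densities. Its derivatives of order $k\le6$ have $L^1$ norm at most $C\delta^{-k}$. Define $\mathcal SZ$ as the $K$-average of $Z^g$ over the rigid motions $gz=R_\phi z+u$. These move points of $2\A$ by less than $4\delta$. Hence $\mathcal S$ takes maps on $\Omega_{k+4}$ to maps on $\Omega_k$, which are locally Lipschitz by Proposition~\ref{prop:shift}(a).

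Let $n_\theta=(\cos\theta,\sin\theta)$. The pair $(\theta,t)$ denotes the oriented line $n_\theta\cdot z=t$. Put
\begin{align*}
k(\theta,t)&=\#\{i:n_\theta\cdot x_i>t\},\\
r_i(\theta)&=\#\{j:n_\theta\cdot x_j>n_\theta\cdot x_i\}.
\end{align*}
For a function or distribution $G$ of a point and an angle, we also write
\begin{equation}\label{eq:conv}
\begin{split}
\mathcal SG(p,\theta)=\iint&K(p'-R_{\theta'-\theta}\,p,\ \theta'-\theta)\\
&\times G(p',\theta')\,d\theta'dp'.
\end{split}
\end{equation}
This is the average of $G$ over the same motions, and it is smooth.

\begin{thm}\label{thm:rep}
Let $Z_0$ be an anonymous strategyproof map on $\Omega_{12}$, and let $Z_1=\mathcal SZ_0$. There are smooth functions $f_0,\dots,f_N$ on the lines meeting $\Omega_8$, with $f_0=f_N=0$ and $f_k(\theta+\pi,-t)=-f_{N-k}(\theta,t)$, such that on $\Omega_8^N$
\begin{equation}\label{eq:rep}
\begin{split}
Z_1(x)={}&\frac1N\sum_iZ_1([x_i])\\
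&+\int_0^\pi\!\!\int(n_\theta,2t)\,f_{k(\theta,t)}(\theta,t)\,dt\,d\theta .
\end{split}
\end{equation}
\end{thm}
\begin{IEEEproof}
All derivatives are distributional.

\emph{1) Interaction of two workers.} For any anonymous strategyproof map on an open square, let $T_{abc}=\partial_{1,b}\partial_{2,c}y_a$, where $a,b,c\in\{1,2\}$ index coordinates. The symmetry of $H_1$ and $H_2$ makes $T$ fully symmetric. Computing $\partial_{1,b}\partial_{2,c}q$ from~\eqref{eq:envelope} in both orders gives
\begin{equation}\label{eq:annih}
\sum_a(x_2-x_1)_a\,T_{abc}=0 .
\end{equation}
The same holds for every pair of workers.

Let $U$ be the open set where $x_1\ne x_2$ and no other report lies on their line $(\theta,t)$. By~\eqref{eq:annih} and symmetry, on $U$ we have
\begin{equation}\label{eq:T}
T=\frac{\rho}{|x_1-x_2|}\,n_\theta\otimes n_\theta\otimes n_\theta
\end{equation}
for a scalar distribution $\rho$. For $j\ge3$, contracting $\partial_jT$ in the index $a$ with $x_2-x_1$ or with $x_j-x_1$ gives zero. These vectors are independent on $U$, so $\partial_jT=0$ there.

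By symmetry, \eqref{eq:annih} also says $((x_2-x_1)\cdot\partial_2)H_1=0$. Differentiating in $x_2$ gives $((x_2-x_1)\cdot\partial_2)T=-T$. Hence $\rho$ is unchanged when $x_2$ slides along the line, and likewise for $x_1$.

Fix the line, the order of $x_1,x_2$ on it, and the side of every other report. The remaining variables range over a convex set, and $\rho$ does not depend on them. By anonymity, it does not depend on the order either, and it depends on the sides only through the number $r$ of reports with $n_\theta\cdot x_j>t$. Thus $\rho=\rho_r(\theta,t)$, with $0\le r\le N-2$. Reversing the normal gives
\begin{equation}\label{eq:flip}
\rho_{N-2-r}(\theta+\pi,-t)=-\rho_r(\theta,t).
\end{equation}
Formula~\eqref{eq:T} commutes with rigid motions. So $\rho_r(\theta,n_\theta\cdot p)$ for $Z_1$ is obtained from that for $Z_0$ by~\eqref{eq:conv}, and is smooth.

\emph{2) Matching the interaction.} With the $\rho_r$ of $Z_1$, let $(f_k)$ be the unique solution of
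\[
f_{r+2}-2f_{r+1}+f_r=\rho_r,\qquad f_0=f_N=0 .
\]
Uniqueness and~\eqref{eq:flip} give the stated symmetry. Put
\[
G_r(p,\theta)=(f_{r+1}-f_r)(\theta,n_\theta\cdot p).
\]
The double integral in~\eqref{eq:rep} is anonymous and locally Lipschitz, and it vanishes at every $[z]$. It satisfies~\eqref{eq:envelope}, with
\[
\partial_iy=\int_0^\pi n_\theta n_\theta^\T\,G_{r_i(\theta)}(x_i,\theta)\,d\theta .
\]
On $U$, differentiating this matrix for $i=1$ in $x_2$ moves the one angle at which worker $2$ changes sides. The result is $(G_{r+1}-G_r)\,n_\theta^{\otimes3}/|x_1-x_2|$, which is~\eqref{eq:T}.

\emph{3) The remainder is additive.} Let $\tilde Z$ be $Z_1$ minus the double integral. The matrix $\tilde H=\partial_1\tilde y$ is locally bounded. For $j\ne1$, it satisfies $(\partial_{j,c}\tilde H)(x_j-x_1)=0$, as in~\eqref{eq:annih}. By step 2), $\partial_j\tilde H=0$ wherever the lines from $x_1$ to the other reports are defined and distinct. These equations contain no derivative in $x_1$, so they hold on almost every slice $x_1=p$.

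On such a slice, $\tilde H$ is locally constant away from the walls on which $p,x_j,x_k$ are collinear. Near a point of exactly one wall, with no other report at $p$, the jump across the wall is a constant matrix $V$. The first equation gives $V(x_j-p)=0$ along the wall. The direction of $x_j-p$ varies along the wall, so $V=0$. Intersections of walls and the sets $x_j=p$ have codimension two and do not disconnect the slice. Thus $\tilde H$ depends only on $x_1$.

By anonymity and~\eqref{eq:envelope}, $\tilde Z$ is therefore a sum of identical functions of single reports. Evaluating it at $[z]$ identifies this function as $Z_1([z])/N$.
\end{IEEEproof}

The functions $G_r$ may be negative. The next proposition shows that incentives nevertheless bound their total size independently of $N$.

\begin{prop}\label{prop:norm}
In the setting of Theorem~\ref{thm:rep}, let $Z_2=\mathcal SZ_1$. There are functions $\Gamma_r(p,\theta)$, $0\le r<N$, defined for $p\in\Omega_2$ and depending on $p$ only through $n_\theta\cdot p$, such that
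\begin{gather}
\partial_iy_2(x)=\int_{-\pi/2}^{\pi/2}n_\theta n_\theta^\T\,\Gamma_{r_i(\theta)}(x_i,\theta)\,d\theta,\label{eq:H2}\\
\sum_r|\Gamma_r|\le C\delta^{-6},\qquad|\nabla\Gamma_r|\le C\delta^{-6}.\label{eq:norm}
\end{gather}
The integral is positive semidefinite whenever $x\in\Omega_2^N$ and $x_i$ differs from all other reports.
\end{prop}
\begin{IEEEproof}
For $\nu=1,2$, Proposition~\ref{prop:basic}(a) shows that $y_\nu([p])$ is the gradient of the convex function $\psi_\nu(p)=p\cdot y_\nu([p])-q_\nu([p])/2$. Derivatives in $p$ fall on $K$, so those of $y_\nu([p])$ of order $k\le6$ are at most $C\delta^{-k}$. Theorem~\ref{thm:rep} gives
\begin{equation}\label{eq:H1}
\partial_iy_1=\frac{\nabla^2\psi_1(x_i)}N+\int n_\theta n_\theta^\T\,G_{r_i(\theta)}(x_i,\theta)\,d\theta ,
\end{equation}
where the integral may be taken over any interval of length $\pi$. The right side is continuous where $x_i$ differs from the other reports, so it is positive semidefinite at all such profiles. Moreover, $\sum_rG_r=f_N-f_0=0$.

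Fix $p\in\Omega_8$, angles $\theta_0<\theta_1<\theta_0+\pi$, and $r,r'\in\{0,\dots,N-1\}$. Place worker $i$ at $p$. Another worker can be placed near $p$ so that it is counted in $r_i(\theta)$ on any prescribed open half-turn. It can therefore be counted on either, both or neither of $(\theta_0,\theta_1)$ and $(\theta_1,\theta_0+\pi)$. We can thus arrange $r_i=r$ on the first interval and $r_i=r'$ on the second. Taking the trace of~\eqref{eq:H1} gives
\[
\frac{\tr\nabla^2\psi_1(p)}N+\int_{\theta_0}^{\theta_1}G_r\,d\theta+\int_{\theta_1}^{\theta_0+\pi}G_{r'}\,d\theta\ge0 .
\]
Averaging over $r'$ removes the last term. The $N$ numbers $\int_{\theta_0}^{\theta_1}G_r\,d\theta$ are thus at least $-C/(N\delta)$, and their sum is zero. Consequently,
\begin{equation}\label{eq:arc}
\sum_r\Big|\int_{\theta_0}^{\theta_1}G_r(p,\theta)\,d\theta\Big|\le C/\delta .
\end{equation}

Averaging~\eqref{eq:H1} over rigid motions gives the same formula for $Z_2$, with $\psi_2$ and $\mathcal SG_r$. Integrate by parts in $\theta'$ in~\eqref{eq:conv} and use~\eqref{eq:arc}. This yields
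\[
\sum_r|\mathcal SG_r|\le C\delta^{-2},\qquad\sum_r|\nabla\mathcal SG_r|\le C\delta^{-3}.
\]

It remains to absorb $\nabla^2\psi_2$. Multiply $\psi_2-\psi_2(0)$ by a cutoff that equals one on $\Omega_2$ and is supported in $\Omega_4$. The product $\Psi$ has $C^6$ norm at most $C\delta^{-6}$. Its Fourier transform satisfies $|\hat\Psi(\xi)|+|\nabla\hat\Psi(\xi)|\le C\delta^{-6}(1+|\xi|)^{-6}$. Fourier inversion in polar coordinates gives
\begin{align*}
\nabla^2\Psi(p)&=\int_{-\pi/2}^{\pi/2}n_\theta n_\theta^\T\,\zeta(\theta,n_\theta\cdot p)\,d\theta,\\
\zeta(\theta,t)&=-\frac1{4\pi^2}\int_\R|s|^3\hat\Psi(sn_\theta)e^{\mathrm{i}st}\,ds .
\end{align*}
The function $\zeta$ is real, and it and its gradient are at most $C\delta^{-6}$. Take $\Gamma_r=\mathcal SG_r+\zeta(\theta,n_\theta\cdot p)/N$.
\end{IEEEproof}

\section{Learning Based Mobile BS Deployment Mechanism}\label{sec:learning}

\subsection{A network that is exactly strategyproof}

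Set
\[
B=\lceil\delta^{-7}\rceil,\qquad J=N^2B^2,\qquad\mu=\frac{20NB}J=\frac{20}{NB}.
\]
Let $\theta_j=2\arctan(-1+2(j-1)/J)$ for $1\le j\le J+1$, and let $n_j=n_{\theta_j}$. These unit vectors are rational. The angles run from $-\pi/2$ to $\pi/2$, with gaps $\omega_j=\theta_{j+1}-\theta_j\le4/J$. Divide $[-2,2]$ into \emph{bins} of length $1/J$.

For each $j\le J$, the network sorts the projections $n_j\cdot x_i$ into $s_{j,0}\ge\dots\ge s_{j,N-1}$. It then outputs
\begin{equation}\label{eq:net}
Z(x)=(y^\circ,q^\circ)+\sum_{j=1}^J\sum_{r=0}^{N-1}\int_0^{s_{j,r}}(n_j,2t)\,\gamma_{j,r}(t)\,dt .
\end{equation}
Each $\gamma_{j,r}$ is constant on each bin. The parameters are these constants and $(y^\circ,q^\circ)$, and the output is linear in them.

A \emph{cell} is an open region of $\A$ cut out by the lines on which some $n_j\cdot p$ is the endpoint of a bin. A \emph{rank vector} is a sequence $r_j=a_j+b_j$ formed from integers with
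\[
\begin{gathered}
a_1\ge\dots\ge a_J\ge0,\qquad0\le b_1\le\dots\le b_J,\\
a_1+b_J\le N-1 .
\end{gathered}
\]
For any given interior $x_i$, the rank vectors are exactly the sequences $(r_i(\theta_j))_j$ arising when no other projection ties with that of $x_i$. Indeed, each other worker contributes a monotone $0$--$1$ sequence, and each such sequence is produced by an open sector around $x_i$.

The \emph{grid} is $\A\cap J^{-1}\mathbb Z^2$. Let $\K$ be the polytope of parameters that satisfy the following constraints.
\begin{enumerate}
\item[(C1)] $y^\circ\in\A$, $0\le q^\circ\le B$, and $\sum_r|\gamma_{j,r}(t)|\le B/J$ for all $j,t$.
\item[(C2)] For every cell, with $p$ any point in it, every rank vector and every $k\le J$,
\[
\sum_j(n_j\cdot n_k)^2\,\gamma_{j,r_j}(n_j\cdot p)\ge\mu .
\]
\item[(C3)] For each side of $\A$, with outer unit normal $u$, and every profile $x$ of grid points on that side, $u\cdot y(x)\le1-\mu$.
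\item[(C4)] $D([z];z)\ge h^2+\mu$ for every grid point $z$.
\end{enumerate}

\begin{prop}\label{prop:polytope}
Every point of $\K$ defines a mechanism in $\mathcal M$ with $|Z|\le CB$. The polytope has a polynomial-time separation oracle.
\end{prop}
\begin{IEEEproof}
Anonymity is clear. By (C1), $|Z|\le CB$ and
\begin{equation}\label{eq:lip}
|Z(x)-Z(x')|\le3NB\max_i|x_i-x_i'| .
\end{equation}

Fix $x_{-i}$ and write $p=x_i$. Away from finitely many lines,
\begin{equation}\label{eq:Hnet}
H_i=\sum_jn_jn_j^\T\,\gamma_{j,r_i(\theta_j)}(n_j\cdot p),\qquad\partial_iq=2H_ip .
\end{equation}
Here $\|H_i\|\le B$, and every unit vector is within $4/J$ of some $\pm n_k$. So (C2) gives $H_i\succeq(\mu-8B/J)I\succeq0$. The piecewise quadratic function $2p\cdot y-q$ has the continuous gradient $2y$ and is therefore convex. Its tangent-plane inequality is~\eqref{eq:sp}.

Next, move all reports in direction $u$ until they reach the corresponding side. By Proposition~\ref{prop:basic}(b), whose proof needs no bound on $y$, this does not decrease $u\cdot y$. Rounding to the grid and using (C3) and~\eqref{eq:lip} gives $u\cdot y\le1$. Thus $y\in\A$. The function $z\mapsto D([z];z)$ is then $20NB$-Lipschitz, so (C4) makes it at least $h^2$ on $\A$. Taking $z=y(x)$ in Proposition~\ref{prop:basic}(a) gives
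\[
q(x)-|y(x)|^2=D(x;z)\ge D([z];z)\ge h^2 .
\]

For separation, (C1) is checked directly, with the signs of the parameters giving a violated linear inequality. The family (C4) has polynomial size. For (C2), enumerate the $O(J^4)$ cells, $k$ and $a_1$. The minimum over rank vectors is then a shortest path through the states $(j,a_j,b_j)$. For (C3), order the reports along the side. Each projection preserves or reverses this order, so $u\cdot y$ is a sum of functions of the individual ordered positions. Dynamic programming maximizes it over monotone sequences of grid points. All coefficients are rational and have polynomial length.
\end{IEEEproof}

\subsection{Approximation of arbitrary mechanisms}

\begin{thm}\label{thm:approx}
For every normalized $\M\in\mathcal M$ there is a mechanism $\hat\M\in\K$ such that, for all $\sigma$ and all $\sigma$-smooth $P$,
\[
\E_P\,|l(\hat\M,x)-l(\M,x)|\le C\delta^{1/3}/\sigma .
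\]
\end{thm}
\begin{IEEEproof}
\emph{1) Smoothing.} Let $Z$ represent $\M$. Apply~\eqref{eq:conj} with the dilation by $1/(1+12\delta)$ to obtain $Z_0$ on $\Omega_{12}$, and put $Z_2=\mathcal S\mathcal SZ_0$. Then $Z_2$ is an average of maps $Z^g$, with
\begin{equation}\label{eq:g}
g\A\subseteq(1-\delta)\A,\qquad|gz-z|\le C\delta\ \text{ on }\A .
\end{equation}
It satisfies $D_2\ge h^2$ and $y_2\in(1+C\delta)\A$.

\emph{2) Creating slack.} Consider
\[
Z^*(x)=\Big(\frac1{2N}\sum_ix_i,\ \ 2+\frac1{2N}\sum_i|x_i|^2\Big).
\]
It satisfies~\eqref{eq:envelope} with $H_i=I/(2N)$. On $\A^N$ it has $y^*\in\A/2$ and $D^*\ge2\ge h^2+1$. Put $\kappa=\sqrt\delta$ and $Z_3=(1-\kappa)Z_2+\kappa Z^*$. On $\A^N$,
\begin{equation}\label{eq:slack}
\partial_iy_3\succeq\frac{\kappa I}{2N},\quad y_3\in\Big(1-\frac\kappa4\Big)\A,\quad D_3\ge h^2+\kappa .
\end{equation}
Formulas~\eqref{eq:H2} and~\eqref{eq:norm} hold for $Z_3$, with $\Gamma_r'=(1-\kappa)\Gamma_r+\kappa/(\pi N)$.

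\emph{3) Discretizing.} Set $(y^\circ,q^\circ)=Z_3([0])$. For each $j$ and each bin, choose $p\in\A$ with $n_j\cdot p$ in the bin, and set $\gamma_{j,r}=\omega_j\Gamma_r'(p,\theta_j)$ on that bin. If there is no such $p$, use zero. Call the resulting network $\hat Z$. Constraint (C1) follows from~\eqref{eq:norm}, \eqref{eq:g}, \eqref{eq:slack} and Proposition~\ref{prop:stable}(a).

The rank $r_i(\theta)$ jumps at most $N-1$ times in a half-turn. The integrand of~\eqref{eq:H2} therefore has total variation at most $CN\delta^{-6}$. The matrix~\eqref{eq:Hnet} is its Riemann sum, with each projection moved within its bin. Hence, away from ties and bin endpoints,
\begin{equation}\label{eq:err}
\|\partial_i\hat y-\partial_iy_3\|\le\frac{CN\delta^{-6}}J\le\frac1{NB}.
\end{equation}
Both maps are Lipschitz, satisfy~\eqref{eq:envelope} and agree at $[0]$. Thus $|\hat Z-Z_3|\le C/B$ on $\A^N$. Every pair of a cell and a rank vector is realized by a profile, so~\eqref{eq:slack} and~\eqref{eq:err} give (C2). The other two margins in~\eqref{eq:slack} give (C3) and (C4), because $1/B\le\delta^7$. So $\hat Z$ defines a mechanism $\hat\M\in\K$, which does not depend on $P$.

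\emph{4) Comparing costs.} Put $\Lambda=\log(2/\delta)$. By~\eqref{eq:g} and Proposition~\ref{prop:stable}(a), on $\A^N$ we have $|\hat Z|\le C\Lambda$ and
\[
|\hat Z-Z_2|\le C\Lambda\sqrt\delta,\qquad|Z^g(x)-Z(gx)|\le C\Lambda\delta .
\]
On $W=((1-\delta)\A)^N$, both $Z(x)$ and $Z(gx)$ are at most $C\Lambda$. Proposition~\ref{prop:stable}(b), averaged over $g$, gives
\[
\E_P\big[\mathbf 1_W|\hat Z-Z|\big]\le C\Lambda\sqrt\delta/\sigma .
\]
On this range, the cost is $C\Lambda^{\alpha/2-1}$-Lipschitz in $Z$.

Split the complement of $W$ into layers $k=0,1,\dots$, in which the least distance of a worker from the boundary lies between $2^{-k-1}\delta$ and $2^{-k}\delta$. By~\eqref{eq:boundary}, layer $k$ has probability at most $C2^{-k}\delta/\sigma$, and the boundary has probability zero. On layer $k$, both costs are at most $C(\Lambda+k)^{\alpha/2}$. The total error is at most $C\Lambda^{\alpha/2}\sqrt\delta/\sigma\le C\delta^{1/3}/\sigma$.
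\end{IEEEproof}

\subsection{Training from historical data}

\begin{prop}\label{prop:gen}
For every distribution $P$, with probability at least $1-\beta$, all $\M\in\K$ satisfy
\[
\Big|L_P(\M)-\frac1m\sum_{\nu=1}^ml(\M,x^\nu)\Big|\le CB^{\alpha/2}\sqrt{\frac{\log(2/\beta)}m}.
\]
\end{prop}
\begin{IEEEproof}
Up to a term of size $CB$ that does not depend on $x$, the output~\eqref{eq:net} equals
\[
\sum_j\int_{-2}^2(n_j,2t)\sum_r\gamma_{j,r}(t)\,\mathbf 1[k(\theta_j,t)>r]\,dt .
\]
Let $\xi_1,\dots,\xi_m$ be independent uniform signs. Fix $j,t$, and sort the records by decreasing count $k^\nu=k(\theta_j,t)$. The sums $\sum_\nu\xi_\nu\mathbf 1[k^\nu>r]$ are then partial sums of one random walk. By Doob's inequality, their largest absolute value has expectation at most $2\sqrt m$. With (C1), each coordinate $Z_c$ therefore satisfies
\[
\E\sup_\K\sum_\nu\xi_\nu Z_c(x^\nu)\le CB\sqrt m .
\]
The vector contraction inequality~\cite{Maurer} states that, for $\Lambda$-Lipschitz functions $F_\nu$ and independent signs $\xi_{\nu c}$,
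\[
\E\sup\sum_\nu\xi_\nu F_\nu(Z(x^\nu))\le\sqrt2\Lambda\,\E\sup\sum_{\nu,c}\xi_{\nu c}Z_c(x^\nu).
\]
On the range of $\K$, the cost is at most $CB^{\alpha/2}$ and is $CB^{\alpha/2-1}$-Lipschitz in $Z$. Its Rademacher complexity is thus at most $CB^{\alpha/2}/\sqrt m$. Symmetrization and the bounded differences inequality~\cite{BM} complete the proof.
\end{IEEEproof}

\begin{algorithm}[t]
\caption{Learning the deployment mechanism}\label{alg:learn}
\begin{algorithmic}[1]
\Require Records $x^1,\dots,x^m$, weights $w_i$, and $h,\varepsilon,\sigma$.
\Ensure A mechanism $\M^\star$ of the form~\eqref{eq:net}.
\State Set $\delta=(\varepsilon\sigma/C_1)^3$, for a large constant $C_1$, and form the oracle for $\K$.
\State Choose a maximum $\varphi$ of polynomially many rational affine functions with $|\varphi(t)-t^{\alpha/2}|\le\varepsilon/10$ on $[0,CB]$.
\State Minimize $\frac1m\sum_{\nu,i}w_i\,\varphi(D(x^\nu;x_i^\nu))$ over $\K$.
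\State On new reports, evaluate~\eqref{eq:net} and place the BS above $y$ at height $\sqrt{q-|y|^2}$.
\end{algorithmic}
\end{algorithm}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The polytope $\K$ is nonempty by Theorem~\ref{thm:approx}. With one auxiliary variable for each pair $(\nu,i)$, step 3 is a linear program. A linear program whose inequalities have polynomial length and a polynomial-time separation oracle can be solved exactly in polynomial time~\cite{GLS}. Proposition~\ref{prop:polytope} thus gives the running time and $\M^\star\in\mathcal M$. By~\eqref{eq:lip}, real-valued records may first be rounded to $O(\log(NB/\varepsilon))$ bits, changing every cost by at most $\varepsilon/40$. So $\M^\star$ minimizes the empirical cost on $\K$ to within $\varepsilon/4$.

Since $B\le C(\varepsilon\sigma)^{-21}$, the stated $m$ makes the bound in Proposition~\ref{prop:gen} at most $\varepsilon/4$. For $C_1$ large, Theorem~\ref{thm:approx} gives $\inf_\K L_P\le\OPT(P)+\varepsilon/4$. With probability at least $1-\beta$,
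\[
L_P(\M^\star)\le\inf_\K L_P+3\varepsilon/4\le\OPT(P)+\varepsilon .
\]
\end{IEEEproof}

\section{Further Results and Discussions}\label{sec:further}

\subsection{Non-anonymous and randomized competitors}

Suppose that the weights are equal and $P$ is exchangeable. Averaging any strategyproof mechanism over all permutations of the reports gives a member of $\mathcal M$. By convexity, its expected cost is no larger. In this case, Theorem~\ref{thm:main} holds against every strategyproof mechanism, and hence against every lottery over such mechanisms.

Suppose instead that $\alpha=2$, so that all costs are affine in $Z$. An anonymous lottery over feasible placements that is truthful in expectation and has finite costs has its mean $\E Z$ in $\mathcal M$, with the same cost. Theorem~\ref{thm:main} therefore holds against all such lotteries. Conversely, $\M^\star$ can be run at the fixed height $h$ by tossing a fair coin between
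\[
y\pm\big(\sqrt{\eta^2-h^2},\,0\big).
\]
This preserves all expected costs, and hence truthfulness in expectation. The two points may lie outside $\A$.

\subsection{Deterministic deployment at a fixed height}

Let $\mathcal F\subset\mathcal M$ consist of the mechanisms with $\eta\equiv h$. For $v$ uniform on $\tau\A$, define the perturbed empirical cost
\[
\hat L(\M)=\frac1m\sum_\nu\E_v\,l(\M,(1-\tau)x^\nu+v).
\]

\begin{thm}\label{thm:fixed}
Let $P$ be $\sigma$-smooth, and let $\tau=(\varepsilon\sigma/C_2)^2$ for a large constant $C_2$. If $m\ge C(\varepsilon\tau)^{-21\alpha}\varepsilon^{-2}\log(2/\beta)$, then with probability at least $1-\beta$,
\[
\sup_{\M\in\mathcal F}|\hat L(\M)-L_P(\M)|\le\varepsilon .
\]
\end{thm}
\begin{IEEEproof}
Every $\M\in\mathcal F$ has $q\le3$ and is normalized. Let $P'$ be the law of $(1-\tau)x+v$. Proposition~\ref{prop:stable}(b) gives $|L_P(\M)-L_{P'}(\M)|\le C\sqrt\tau/\sigma\le\varepsilon/4$.

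Both $P'$ and the distribution defining $\hat L$ are $\tau$-smooth. Take $\delta=(\varepsilon\tau/C_1)^3$. By Theorem~\ref{thm:approx}, one and the same $\hat\M\in\K$ approximates the cost of $\M$ to within $\varepsilon/4$ under both.

The Rademacher bound in Proposition~\ref{prop:gen} holds for the points $(1-\tau)x^\nu+v$ for each fixed $v$, and hence for costs averaged over $v$. So $\sup_\K|\hat L-L_{P'}|\le\varepsilon/4$ with probability at least $1-\beta$. Adding the four errors proves the claim.
\end{IEEEproof}

Minimizing $\hat L$ over any subfamily of $\mathcal F$ is thus $2\varepsilon$-optimal in that subfamily. This applies to anonymous strategyproof neural networks of any size.

\subsection{Necessity of the assumptions}

\begin{prop}\label{prop:lower}
Let $\alpha=2$ and $h=0$, with equal weights. Consider any learner that outputs a strategyproof mechanism from $m$ records. In each case below there is a distribution on which, with probability greater than $1/10$, its expected cost exceeds the benchmark by more than $1/2000$.
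\begin{enumerate}
\item[(a)] $N$ is even, $m\le\frac12\binom N{N/2}$, the distribution is $\frac1{100}$-smooth, and the benchmark is the optimum over all strategyproof mechanisms, anonymous or not.
\item[(b)] $N=3$, $m$ is arbitrary, the distribution need not be smooth, and the benchmark is $\OPT(P)$.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
Let $\bar x$ be the centroid of $x$. The cost is the variance of the locations plus $e(x)=D(x;\bar x)$, so only $e$ matters.

(a) Give each set $S$ of $N/2$ workers an independent uniform label $b(S)\in\{1,2\}$. Draw $S$ uniformly and $v$ uniformly on $\A/100$. Let $X_b$ place the workers in $S$ at $v+(b/4,0)$ and the others at $v$. The profile is $X_{b(S)}$. The generalized median rule
\[
y=\Big(\max_{|S'|=N/2}\min\big\{b(S')/8,\ \min_{i\in S'}x_{i,1}\big\},\ 0\Big),\quad\eta=0,
\]
is strategyproof~\cite{Moulin}. It has $\E e=\E|v|^2<10^{-4}$.

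For any strategyproof mechanism, moving the reports of $S$ to $\bar X_2=v+(1/4,0)$ gives $D(X_1;\bar X_2)\le e(X_2)$. The two centroids are $1/8$ apart, so
\begin{equation}\label{eq:pair}
e(X_1)+e(X_2)\ge1/128 .
\end{equation}
A fresh $S$ is absent from the records with probability at least $1/2$, and its label is then independent of the learner's output. Consider the expectation of $\min\{e,1/128\}$ on a fresh profile. As a function of the labels and the output, it lies in $[0,1/128]$ and has mean at least $1/512$. It exceeds $1/1000$ with probability at least $128(1/512-1/1000)>1/10$. Some fixed labeling attains this probability.

(b) Choose $2m$ distinct numbers $t\in[0,1/100]$, with independent uniform labels $b(t)\in\{1,2\}$. Draw $t$ uniformly. In $X_b$, two workers are at $(-3/5,0)$ and $(0,t)$. The third is at $(1/5,0)$ if $b=1$ and at $(1,0)$ if $b=2$. The profile is $X_{b(t)}$. The two centroids are $(\mp2/15,t/3)$.

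Hold a majority vote between $(-2/15,0)$ and $(2/15,0)$, in which workers on the vertical axis abstain. If the vote is tied and exactly one worker abstains, at a labeled point $(0,t)$, choose the first site if $b(t)=1$ and the second otherwise. Break all other ties for the first site. This rule is anonymous. It is strategyproof, because an abstaining worker is indifferent, while a worker whose side loses can only keep the outcome or put its side strictly behind. It has $e=t^2/9<10^{-4}$.

For any strategyproof mechanism and $z=(1/5,0)$, we have $D(X_1;z)\le D(X_2;z)$. The triangle inequality in $\R^3$ gives
\[
\sqrt{e(X_1)}+\sqrt{e(X_2)}\ge|z-\bar X_1|-|z-\bar X_2|>1/4 .
\]
This implies~\eqref{eq:pair}, and the argument ends as in (a).
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

We have shown that, for a BS of adjustable height and a location distribution that is smooth under common shifts, a near-optimal anonymous strategyproof mechanism can be learned in polynomial time. For a given smoothness, the number of records does not depend on the number of workers. The incentive constraints themselves make this possible: after smoothing, they reduce a mechanism to single-worker terms and votes across lines, and they bound the total weight of those votes.

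Several questions remain open. For deterministic mechanisms of fixed height we have a sample bound but no efficient training algorithm. For $\alpha>2$, our benchmark does not cover lotteries that are truthful only in expectation. It would also be useful to impose a maximum height and to reduce the degrees of the polynomials.

\end{document}
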